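# Keeping Score: The Price of Arbitrary Scatter Scores in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against Sybil attacks in federated learning (FL) can first filter the client updates and then reweight the survivors by a heuristic score. Ergisi, Massny and Bitar proved a convergence guarantee that holds for every score, but its error floor does not shrink with the fraction of malicious clients. We determine how small this floor can be. Consider $N$ clients, of which $f<N/2$ are malicious, smooth losses with exact gradients and mean-square heterogeneity $\zeta^2$, and a filter that keeps $M\le N-f$ updates per round. Against arbitrary scores, the optimal floor of the average squared gradient norm is exactly
$$\frac{h}{N-f-h}\,\zeta^2,\qquad h=\max\{f,M-1\}.$$
For $M\le f+1$, no algorithm of any kind does better. The optimal filter stores one vector and runs in linear time. Under a uniform heterogeneity bound, our upper and lower bounds match as $f/N$ and $M/N$ tend to zero. In contrast, deterministic distance-based filters without memory cannot get below $\zeta^2$, and we find their optimal constants for a range of parameters.

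## 1 Introduction

In federated learning, a server trains a model from updates computed by clients. A single Byzantine client can control the average of these updates (Blanchard et al., 2017), so the server needs a robust aggregation rule.

Classical rules suppress outliers. With heterogeneous data, colluding clients can evade them by sending one plausible update many times. Defenses against such Sybil attacks penalize similarity (Fung et al., 2018).

The `GatScHA` framework of Ergisi et al. (2026) combines both ideas. A *gather* score keeps $N-f$ updates, and a *scatter* score reweights them. Its analysis covers every scatter score, so the heuristic can be changed without a new proof. However, the resulting error floor is $\mathcal O(\zeta^2)$, whereas rules without a scatter score reach $\mathcal O(\frac fN\zeta^2)$. The authors attribute this loss to the skew that a score can introduce, and they leave the gap open. We therefore ask: *How accurate can training be if the filter is ours to design, but the weights of the kept updates are arbitrary?*

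**Contributions.** We show that the loss depends on how many updates are kept and on whether the filter has memory.

- For smooth losses, exact gradients and mean-square heterogeneity, we find the exact optimal floor for all $f<N/2$ and $M\le N-f$ (Theorems 3.2 and 4.1). Keeping $f+1$ updates costs nothing in the floor, and it suffices for the original scatter score to reject $f\ge 2$ identical attackers when the honest updates are distinct (Corollary 3.4).
- With stochastic gradients and momentum, this floor is reached up to a factor arbitrarily close to one (Theorem 3.3).
- Under the uniform heterogeneity bound of Ergisi et al., the optimal floor is $(1+o(1))\frac{f^2+(M-1)^2}{N^2}\zeta^2$ as $f/N,M/N\to0$. For their choice $M=N-f$, it is at least $\zeta^2$ (Theorems 3.2 and 4.1).
- We bound the best single-round error of a filter, with equality under explicit conditions on $N,f,M$ (Theorem 4.2). This error is also the training floor of deterministic distance-based filters without memory (Theorem 4.3).

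## 2 System Model and Related Work

### 2.1 System Model

**Notation.** Norms are Euclidean, and $s_+=\max\{s,0\}$. We fix $1\le f<N/2$ and put $n=N-f$. The honest set $\mathcal H\subset[N]$ has size $n$. For updates $x_1,\dots,x_N\in\mathbb R^d$, let $\mu_{\mathcal G}$ be the mean over a set $\mathcal G$, and define
$$\mu=\mu_{\mathcal H},\qquad v^2=\frac1n\sum_{k\in\mathcal H}\|x_k-\mu\|^2,\qquad r=\max_{k\in\mathcal H}\|x_k-\mu\|.$$

**Learning Objective.** The server seeks a stationary point of $\mathcal L_{\mathcal H}=\frac1n\sum_{k\in\mathcal H}\mathcal L_k$. It iterates $\theta_{t+1}=\theta_t-\gamma\hat x_t$, where $\hat x_t$ is the aggregate of round $t$. In distributed gradient descent (D-GD), honest client $k$ sends $\nabla\mathcal L_k(\theta_t)$. In the distributed stochastic heavy-ball method (D-SHB), it sends $x_k^{(t)}=\beta x_k^{(t-1)}+(1-\beta)g_k^{(t)}$, where $x_k^{(0)}=0$ and $g_k^{(t)}$ is a stochastic gradient. We measure
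$$\mathcal E_T^2=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2.$$
The *floor* is the part of the worst-case value of $\mathcal E_T^2$ that remains as $T\to\infty$.

**Threat Model.** The $f$ malicious clients know the algorithm, its state and the honest updates, and they may collude. The server knows $N$ and $f$ but not $\mathcal H$.

**Filters and Scores.** In each round, a *filter* keeps $M$ clients, where $1\le M\le n$. A *score* then chooses $\hat x_t$ as a convex combination of the kept updates. The score may depend arbitrarily on the past and the present. `GatScHA` is of this form with $M=n$.

### 2.2 Related Work and Motivation

The closest work is Ergisi et al. (2026). For every score, they bound the squared aggregation error by $10\zeta^2$. Their floors are $20(1+2\gamma L)\zeta^2$ for D-GD and $360\zeta^2$ for D-SHB.

When the server controls the weights, the optimal floor under mean-square heterogeneity has order $\frac fN\zeta^2$ for $f/N$ bounded away from $1/2$ (Karimireddy et al., 2022; Allouah et al., 2023). Under a uniform bound, minimum-diameter averaging has squared error of order $(f/N)^2\zeta^2$ (Farhadkhani et al., 2022). Recent work sharpens the constants of particular rules (Bareilles et al., 2026; Gaucher et al., 2026) and studies geometric validity conditions (Cambus et al., 2026). These results concern one prescribed aggregate and do not cover arbitrary reweighting.

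Our filter steers an accumulated error back towards zero. This idea comes from approachability (Blackwell, 1956), herding (Welling, 2009) and error feedback (Seide et al., 2014). We use the virtual iterates of Stich et al. (2018) in the analysis. The difficulty here is that the target $\mu$ is unknown and that the score can make part of the error impossible to correct. The filter has to write off that part without exceeding the optimal floor.

## 3 Robust Filtering with Memory

### 3.1 `GatMem`: A Gather Score with Memory

The filter stores a vector $u$ in the unit ball, initially $u=0$. This vector records the direction in which the score has skewed past aggregates. The filter then gathers around a center that is displaced in the opposite direction.

> **Algorithm 1: one round of `GatMem`, with parameter $\rho>0$**
>
> 1. Compute a robust reference point $y$.
> 2. Let $\psi(x)=\langle u,x-y\rangle+\|x-y\|^2/\rho$. Keep the $M$ updates with the smallest $\psi$, that is, those nearest to $y-\rho u/2$.
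> 3. Let the score choose a convex combination $\hat x$ of the kept updates.
> 4. Let $u^+$ be the projection of $u+\big(\hat x-y-\psi(\hat x)_+\,u\big)/\rho$ onto the unit ball.
> 5. Output $\hat x$ and replace $u$ by $u^+$.

Ties are broken arbitrarily. The term $\psi(\hat x)_+u$ is the error that is written off.

**Instantiating `GatMem`.** We use two references.

- `Trim` is the coordinate-wise trimmed mean (Yin et al., 2018), which drops $f$ values on each side. It is computed in an orthonormal basis whose first vector is $u/\|u\|$, or in any basis if $u=0$.
- `Clip` is a point $y$ at which the vectors $x_k-y$ sum to zero after being clipped to the $(f+1)$-st largest of their norms. This is centered clipping (Karimireddy et al., 2021) with a rank-based radius, in the spirit of Allouah et al. (2025).

**Complexity.** With `Trim`, the basis change is one Householder reflection. Using linear-time selection, a round costs $\mathcal O(Nd)$ operations plus the cost of the score.

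### 3.2 Theoretical Guarantees

All proofs are in Appendix A. We use the following assumptions on the honest clients.

- **(A1)** Each $\mathcal L_k$ is $L$-smooth, and $\Delta=\mathcal L_{\mathcal H}(\theta_1)-\inf\mathcal L_{\mathcal H}$ is finite.
- **(A2)** *Uniform heterogeneity:* $\|\nabla\mathcal L_k(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|\le\zeta$ for all $k\in\mathcal H$ and all $\theta$.
- **(A2′)** *Mean-square heterogeneity:* $\frac1n\sum_{k\in\mathcal H}\|\nabla\mathcal L_k(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le\zeta^2$ for all $\theta$.
- **(A3)** Given the past, $g_k^{(t)}$ has mean $\nabla\mathcal L_k(\theta_t)$ and variance at most $\sigma^2$.

With $h=\max\{f,M-1\}$, define
$$\kappa_{\rm ms}=\frac h{n-h},\qquad p=\min\Big\{1,\frac{M-1}{n-M+1}\Big\}^2,\qquad q=\Big(\frac f{N-2f}\Big)^2,\qquad C=\frac{n^3}{(n-M+1)(N-2f)^2}.$$

The key fact is that the output equals an accurate aggregate plus a telescoping term.

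**Lemma 3.1 (Robustness of `GatMem`).** *Let $(\kappa,D)=(\kappa_{\rm ms},v)$ for `Trim` and $(\kappa,D)=(p+q,r)$ for `Clip`. For all inputs and every score, $\tilde x=\hat x-\rho(u^+-u)$ satisfies*
$$\|\tilde x-\mu\|\le\sqrt\kappa\,D+7\min\{CD^2/\rho,\ \sqrt C\,D\}.$$

**Theorem 3.2 (Convergence with D-GD).** *Assume (A1). Use either `Trim` under (A2′), with $\kappa=\kappa_{\rm ms}$, or `Clip` under (A2), with $\kappa=p+q$. For $\gamma\le1/L$, every score and every attack,*
$$\mathcal E_T\le\sqrt\kappa\,\zeta+\sqrt{\frac{2\Delta}{\gamma T}}+\frac{7C\zeta^2}\rho+2\gamma L\rho.$$
*In particular, $\gamma=1/(L\sqrt T)$ and $\rho=T^{1/4}$ give $\mathcal E_T\le\sqrt\kappa\,\zeta+\mathcal O(T^{-1/4})$ without knowledge of $\zeta$.*

**Theorem 3.3 (Convergence with D-SHB).** *Assume (A1), (A2′) and (A3), and fix $c\in(0,1/2]$. Use `Trim` with $\beta=1-1/\sqrt T$, $\gamma=c/(L\sqrt T)$ and $\rho=T^{1/4}$. For every score and every attack,*
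$$\mathcal E_T\le\sqrt{\frac{\kappa_{\rm ms}}{1-2c^2}}\;\zeta+\mathcal O(T^{-1/4}),$$
*where the hidden constant depends only on $c,C,L,\Delta,\zeta,\sigma$.*

For $M=f+1$ and $f\le N/3$ we have $C\le8$, so this rate does not deteriorate with $N$. The corresponding bound of Ergisi et al. on $\mathcal E_T^2$ has a term of order $N/\sqrt T$.

Their scatter score of a client is the standard deviation of the $f$ updates nearest to its own, including itself.

**Corollary 3.4 (Sybil rejection at the optimal floor).** *Let $f\ge2$ and $M=f+1$, and use `Trim`. Weight the kept updates in proportion to this scatter score, or uniformly if all their scores vanish.*

1. *Under (A1) and (A2′), the floor of D-GD is at most $\frac f{N-2f}\zeta^2$ for every attack.*
2. *Whenever all malicious clients send the same vector and the honest updates are distinct, $\hat x$ is a convex combination of honest updates.*

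## 4 Lower Bounds

The first bound applies to all filters, including randomized ones that know $\zeta$ and have unlimited memory.

**Theorem 4.1 (Arbitrary filters).** *Fix a filter, the step sizes of D-GD, $T\ge1$ and $L,\zeta>0$. Each statement below holds for some score, some attack and some quadratic losses satisfying (A1) in dimension at most two.*

1. *(A2′) holds and $\mathcal E_T^2\ge\kappa_{\rm ms}\zeta^2$.*
2. *If $h<n/2$, then (A2) holds and $\mathcal E_T^2\ge\frac{p+q-2pq}{1-pq}\zeta^2$.*
3. *If $M-1\ge n/2$, then (A2) holds and $\mathcal E_T^2\ge\zeta^2$.*

*For $M\le f+1$, the first bound applies to every algorithm.*

The last assertion is the standard indistinguishability bound (Karimireddy et al., 2022; Allouah et al., 2023). Thus the floor in Theorem 3.2 is exactly optimal under (A2′). Under (A2) with $h<n/2$, it is within $2pq\zeta^2$ of optimal.

We next consider a single round. Let $K_{\rm un}(M)$ be the least $K$ for which some deterministic filter guarantees $\|\hat x-\mu\|^2\le Kr^2$ for all dimensions, inputs, honest sets and scores. Define $K_{\rm ms}(M)$ in the same way with $v$ in place of $r$.

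**Theorem 4.2 (One round).** *Let $b=N-M+1$ and $b'=\max\{b,2f\}$.*

1. *If $b\ge2f$, then*
$$K_{\rm ms}(M)\le\frac{N^2}{nb-Nf},$$
*with equality if $b$ is even or $b\ge3f$.*
2. *For every $M\le n$,*
$$K_{\rm un}(M)\le\Big(1-\frac{2fn\,b'}{N^2(b'-f)}\Big)^{-1},$$
*with equality if $f\le N/3$ and $f$ divides $b'$.*

For $M=N-f$ and $f\le N/3$, the best replacement for the constant $10$ of Ergisi et al. is therefore $(N/(N-2f))^2$. For $M=1$, the proof shows that the update nearest to the geometric median has mean-square coefficient at most $N/(N-2f)$. This is optimal among deterministic rules that output a submitted update, such as Krum, whenever $N$ is even or $N\ge3f$.

Call a filter *memoryless* if its kept set is a fixed deterministic function of the current updates.

**Theorem 4.3 (Memoryless filters).** *Consider D-GD with a memoryless filter.*

1. *If $N$ is even, some score, attack and losses satisfying (A1) and (A2) give $\mathcal E_T^2\ge\frac fN\zeta^2$ for all $T$.*
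2. *Suppose that the kept set is invariant under translations, as it is for distance-based filters. For every $K<K_{\rm un}(M)$, some score, attack and losses satisfying (A1) and (A2), with some $\zeta>0$, give $\mathcal E_T^2\ge K\zeta^2$ for all $T$. The same holds for $K_{\rm ms}(M)$ and (A2′). Moreover, $K_{\rm ms}(M)\ge K_{\rm un}(M)>1$.*

*Conversely, a filter with one-round coefficient $K$ gives $\mathcal E_T^2\le K\zeta^2+2\Delta/(\gamma T)$ for $\gamma\le1/L$, under (A1) and the corresponding heterogeneity assumption.*

The original scatter score can itself cause an error of this order. Let $f\ge2$, and place $n-1$ honest updates at $0$, one honest update at $1$, and the malicious updates at $10$. `GatScHA` discards the malicious updates and gives the zeros scatter score $0$. It outputs $1$, with squared error $r^2=(n-1)v^2$, however small $f/N$ is.

## 5 Limitations and Discussion

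Our results are theoretical. The memory counteracts persistent preferences of the score, and we have not tested whether the empirical gains of `GatScHA` survive this. A single aggregate of `GatMem` can be at distance of order $\rho$ from the honest mean. Only the accumulated effect is optimally controlled.

With exact gradients, our bound on $\mathcal E_T$ approaches its limit at rate $T^{-1/4}$, whereas a one-round guarantee gives $T^{-1/2}$ towards a higher floor. We do not claim that our rate is optimal. The exact floor under (A2), and the cases of Theorem 4.2 without equality, remain open.

## 6 Conclusion

Arbitrary scatter scores are compatible with optimal Byzantine robustness. Under mean-square heterogeneity, a filter with one vector of memory attains the best possible floor while keeping $f+1$ updates. Every further kept update raises that floor by an exactly known amount.

## A Proofs

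We begin with two elementary tools, for which we claim no novelty. For a unit vector $e$, let $v_e^2=\frac1n\sum_{k\in\mathcal H}\langle e,x_k-\mu\rangle^2$. These quantities sum to $v^2$ over any orthonormal basis.

**Proposition A.1 (Subset means).** *If $\mathcal G\subseteq\mathcal H$ has size $n-j\ge1$, then*
$$\langle e,\mu_{\mathcal G}-\mu\rangle^2\le\frac j{n-j}v_e^2,\qquad\|\mu_{\mathcal G}-\mu\|\le\min\Big\{1,\frac j{n-j}\Big\}r.$$

*Proof.* For uniform $k\in\mathcal H$, the covariance of $\mathbf 1_{k\in\mathcal G}$ and $\langle e,x_k\rangle$ is $\frac{n-j}n\langle e,\mu_{\mathcal G}-\mu\rangle$. The indicator has variance $j(n-j)/n^2$, so Cauchy–Schwarz gives the first bound. The second follows from
$$(n-j)(\mu_{\mathcal G}-\mu)=\sum_{k\in\mathcal G}(x_k-\mu)=-\sum_{k\in\mathcal H\setminus\mathcal G}(x_k-\mu).\qquad\square$$

**Proposition A.2 (References).** *`Trim` satisfies $\langle e,y-\mu\rangle^2\le\frac f{N-2f}v_e^2$ for each vector $e$ of its basis. `Clip` exists and satisfies $\|y-\mu\|^2\le qr^2$.*

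*Proof.* In a fixed coordinate, the $i$-th smallest of all values is at most the $i$-th smallest honest value, for $i\le n$. Averaging over $i=f+1,\dots,n$ shows that the trimmed mean is at most the mean of the $n-f$ largest honest values. Apply Proposition A.1, and argue symmetrically from below.

For `Clip`, let $\tau(y)$ be the $(f+1)$-st largest distance from $y$ to an update, and let $c_k(y)$ be $x_k-y$ clipped to norm $\tau(y)$. The map $y\mapsto y+\frac1N\sum_kc_k(y)$ is continuous and preserves the convex hull of the updates. Brouwer's theorem gives a point with $\sum_kc_k=0$. At any such point,
$$n(\mu-y)=\sum_{k\in\mathcal H}(x_k-y-c_k)-\sum_{k\notin\mathcal H}c_k.$$
Let $R=\max_{k\in\mathcal H}\|x_k-y\|$. One of the $f+1$ farthest updates is honest, so $\tau\le R$. The first sum has at most $f$ nonzero terms. Hence
$$n\|\mu-y\|\le f(R-\tau)+f\tau\le f(r+\|\mu-y\|).\qquad\square$$

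### A.1 Proof of Lemma 3.1

Let $\mathcal G$ consist of the $n-M+1$ honest clients with the largest $\psi$. Put $g=\mu_{\mathcal G}-y$ and $V=CD^2$. By Proposition A.2 and $v\le r$,
$$\|g\|^2\le\frac1{|\mathcal G|}\sum_{k\in\mathcal G}\|x_k-y\|^2\le\frac n{n-M+1}\big(v^2+\|y-\mu\|^2\big)\le V.$$
The $M$-th smallest value of $\psi$ among all clients is at most the $M$-th smallest honest value, which is the minimum over $\mathcal G$. Since $\psi$ is convex,
$$\psi(\hat x)\le\frac1{|\mathcal G|}\sum_{k\in\mathcal G}\psi(x_k)\le\langle u,g\rangle+V/\rho.\tag{1}$$

**Locating $\tilde x$.** We claim that there is $\lambda'\in[0,\langle u,g\rangle_+]$ such that
$$\|\tilde x-(y+\lambda'u)\|\le7\min\{V/\rho,\sqrt V\}.\tag{2}$$
Write $\delta=\hat x-y$, $\lambda=\psi(\hat x)_+$ and $w=\rho u+\delta-\lambda u$. Then $\rho u^+$ is the projection of $w$ onto the ball of radius $\rho$, and
$$\tilde x=y+\lambda u+(w-\rho u^+).$$
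We use, in turn, $\|\delta-\lambda u\|^2\le2\|\delta\|^2+2\lambda^2$, then $\psi(\hat x)\le\lambda$, and then $2\rho\lambda\le\rho^2+\lambda^2$:
$$\begin{aligned}\|w\|^2&\le\rho^2\|u\|^2+2\rho\,\psi(\hat x)-2\rho\lambda\|u\|^2+2\lambda^2\\&\le\rho^2\|u\|^2+2\rho\lambda(1-\|u\|^2)+2\lambda^2\le\rho^2+3\lambda^2.\end{aligned}$$
Therefore $\|w-\rho u^+\|=(\|w\|-\rho)_+\le3\lambda^2/(2\rho)$.

If $V\le\rho^2$, then (1) gives $\lambda\le2\sqrt V$, so $\|w-\rho u^+\|\le6V/\rho$. For $\lambda'=\min\{\lambda,\langle u,g\rangle_+\}$, it also gives $\lambda-\lambda'\le V/\rho$. This proves (2).

If $V>\rho^2$, then (1) gives $\|\delta\|^2/\rho-\|\delta\|\le\sqrt V+V/\rho$. Completing squares yields $\|\delta\|\le\sqrt V+\rho$. Hence $\|\tilde x-y\|\le\|\delta\|+2\rho\le4\sqrt V$, and (2) holds with $\lambda'=0$.

**Bounding the error of $y'=y+\lambda'u$.** It remains to show $\|y'-\mu\|^2\le\kappa D^2$. If $u=0$, this follows from Proposition A.2. Otherwise let $e=u/\|u\|$. Since $0\le\lambda'\|u\|\le\langle e,g\rangle_+$, the coordinate $\langle e,y'\rangle$ lies between $\langle e,y\rangle$ and $\langle e,\mu_{\mathcal G}\rangle$. The coordinates orthogonal to $e$ are those of $y$.

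For `Trim`, Propositions A.1 and A.2 place both endpoints within $\sqrt{\kappa_{\rm ms}}\,v_e$ of $\langle e,\mu\rangle$. Proposition A.2 gives the analogous bound for every other basis vector. Summing the squares gives $\kappa_{\rm ms}v^2$.

For `Clip`, we get $\|y'-\mu\|^2\le\|y-\mu\|^2+\|\mu_{\mathcal G}-\mu\|^2\le(q+p)r^2$. $\square$

### A.2 Proof of Theorem 3.2

For a sequence $X_t$, write $\|X\|_T^2=\frac1T\sum_{t\le T}\mathbb E\|X_t\|^2$. Let $u_t$ be the state at the start of round $t$. Define $\tilde\theta_t=\theta_t+\gamma\rho u_t$ and $G_t=\nabla\mathcal L_{\mathcal H}(\tilde\theta_t)$. Then $\tilde\theta_1=\theta_1$ and
$$\tilde\theta_{t+1}=\tilde\theta_t-\gamma\tilde x_t,\qquad\|G_t-\nabla\mathcal L_{\mathcal H}(\theta_t)\|\le\gamma L\rho.\tag{3}$$
By smoothness,
$$\mathcal L_{\mathcal H}(\tilde\theta_{t+1})\le\mathcal L_{\mathcal H}(\tilde\theta_t)-\frac\gamma2\Big(\|G_t\|^2+(1-\gamma L)\|\tilde x_t\|^2-\|\tilde x_t-G_t\|^2\Big).$$
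Summing over $t$ gives
$$\|G\|_T^2+(1-\gamma L)\|\tilde x\|_T^2\le\frac{2\Delta}{\gamma T}+\|\tilde x-G\|_T^2.\tag{4}$$
In D-GD we have $\mu_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$ and $D\le\zeta$. Lemma 3.1 and (3) give
$$\|\tilde x-G\|_T\le\sqrt\kappa\,\zeta+7C\zeta^2/\rho+\gamma L\rho.$$
Insert this into (4), take square roots, and use $\mathcal E_T\le\|G\|_T+\gamma L\rho$. $\square$

### A.3 Proof of Theorem 3.3

Let $\alpha=1-\beta$. Each honest update has the form
$$x_k^{(t)}=\alpha\sum_{s\le t}\beta^{t-s}\nabla\mathcal L_k(\theta_s)+\xi_k^{(t)},$$
where $\xi_k^{(t)}$ is a weighted sum of martingale differences. By (A3), $\mathbb E\|\xi_k^{(t)}\|^2\le\alpha^2\sigma^2/(1-\beta^2)\le\alpha\sigma^2$.

Put $w_t^2=\frac1n\sum_{k\in\mathcal H}\|\xi_k^{(t)}\|^2$. The triangle inequality and (A2′) give $v_t\le\zeta+w_t$. In Lemma 3.1, use the first term of the minimum if $w_t\le\zeta$ and the second otherwise. Since $\kappa_{\rm ms}\le C$,
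$$\|\tilde x_t-\mu_t\|\le\sqrt{\kappa_{\rm ms}}\,\zeta+28C\zeta^2/\rho+15\sqrt C\,w_t.$$
By induction, all iterates are therefore square integrable.

By (3), $\mu_t$ is within $w_t+\gamma L\rho$ of $\alpha\sum_{s\le t}\beta^{t-s}G_s$. Summation by parts gives
$$\alpha\sum_{s\le t}\beta^{t-s}G_s-G_t=-\beta^tG_1-\sum_{s<t}\beta^{t-s}(G_{s+1}-G_s).$$
Here $\|G_1\|^2\le2L\Delta$ and $\|G_{s+1}-G_s\|\le\gamma L\|\tilde x_s\|$. Young's convolution inequality and $\gamma L=c\alpha$ now give $\|\tilde x-G\|_T\le B+c\|\tilde x\|_T$, where
$$B=\sqrt{\kappa_{\rm ms}}\,\zeta+\frac{28C\zeta^2}\rho+16\sigma\sqrt{C\alpha}+\gamma L\rho+\sqrt{\frac{2L\Delta}{\alpha T}}=\sqrt{\kappa_{\rm ms}}\,\zeta+\mathcal O(T^{-1/4}).$$
Since $\gamma L\le1/2$, inequality (4) yields
$$\|G\|_T^2\le\frac{2\Delta}{\gamma T}+\sup_{z\ge0}\Big((B+cz)^2-\frac{z^2}2\Big)=\frac{2\Delta}{\gamma T}+\frac{B^2}{1-2c^2}.$$
We conclude with $\mathcal E_T\le\|G\|_T+\gamma L\rho$. $\square$

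### A.4 Proof of Corollary 3.4

The first claim is Theorem 3.2 with $h=f$. For the second, let $z$ be the common malicious vector. Every update equal to $z$ has score zero. Every other update is honest and occurs only once, so its score is positive. If such an update is kept, all weight goes to honest clients. Otherwise all $f+1$ kept updates equal $z$, and one of them is honest. $\square$

### A.5 Proof of Theorem 4.1

Let $\theta_1=0$, and give client $k$ the loss $\frac L2\|\theta\|^2+\langle c_k,\theta\rangle$ with an offset $c_k$. The malicious clients follow the protocol with their losses. The score fixes at most $M-1$ *vetoed* clients and averages the kept clients that are not vetoed. At least one such client always exists. The law of the iterates does not depend on $\mathcal H$.

**Statement 1.** Suppose that $h=M-1$. Give $h$ honest clients the offset $R$ and veto them. All other offsets are $0$. The iterate stays at $0$, where the squared honest gradient is $(hR/n)^2$. The honest variance is $h(n-h)R^2/n^2$, and choosing $R$ to make it $\zeta^2$ proves the claim.

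Suppose that $h=f$. Give $f$ clients the offset $R$, another $f$ the offset $-R$, and the rest $0$. Either group may be the malicious one, and the honest gradient is then $L\theta\mp fR/n$. For every $\theta$, its square is at least $(fR/n)^2$ on average over the two choices. The variance is as before, so one of the choices gives the bound. This argument uses nothing about the algorithm.

**Statement 2.** Let $a=(M-1)/n$ and $\varphi=f/n$, both below $1/2$. Define
$$A=\frac{a^2}{1-2a}+\frac{\varphi^2}{1-2\varphi},\qquad Z=\frac{\zeta^2}{1+A},\qquad R_1^2=\frac Z{1-2a},\qquad R_2^2=\frac Z{1-2\varphi}.$$
Give $M-1$ vetoed clients the offset $(R_1,0)$, two groups of $f$ clients the offsets $(0,\pm R_2)$, and the remaining $n(1-a-\varphi)$ clients the offset $0$. One of the two groups is malicious.

The honest mean offset is $(aR_1,\pm\varphi R_2)$, with squared norm $AZ$. Its squared distance to each nonzero honest offset is $Z+AZ=\zeta^2$, so (A2) holds. The first coordinate of the iterate stays $0$. Averaging over the two choices therefore gives $\mathcal E_T^2\ge AZ$. Finally, $A=\frac p{1-p}+\frac q{1-q}$, so $\frac A{1+A}=\frac{p+q-2pq}{1-pq}$.

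**Statement 3.** Give $\lfloor n/2\rfloor$ honest clients the offset $2\zeta$ and, if $n$ is odd, one more the offset $\zeta$. Veto these $\lceil n/2\rceil$ clients and set all other offsets to $0$. Then (A2) holds, and the iterate stays at $0$, where the honest gradient is $\zeta$. $\square$

### A.6 Proof of Theorem 4.2

By convexity, it suffices to bound the error of each kept update. Write $\varphi=f/n$.

**Lower bounds.** Take $b'$ unit vectors that sum to zero and in which every value occurs at least $f$ times. Let the other $N-b'\le M-1$ updates be $0$. Every filter keeps some unit vector $x$. Declare $f$ copies of $x$ malicious. Then
$$\mu=-\varphi x,\qquad\|x-\mu\|=1+\varphi,\qquad v^2=\frac{b'-f}n-\varphi^2.$$
For $b\ge2f$, the ratio $\|x-\mu\|^2/v^2$ is $N^2/(nb-Nf)$. If $b$ is even, such a configuration consists of two opposite groups. If $b\ge3f$, take three groups whose sizes differ by at most one, and direct them along the sides of a triangle with these side lengths.

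If $b'=jf$, place $f$ copies at each vertex of a centered regular simplex with $j$ vertices. For $f\le N/3$ we have $\varphi\le1/2$, and hence $r^2=1+\varphi^2-2\varphi/(j-1)$. Thus
$$\frac{r^2}{\|x-\mu\|^2}=1-\frac{2fn}{N^2}\cdot\frac j{j-1},$$
as required.

**Upper bound for $b<2f$.** Keep the $M$ updates nearest to `Clip`. All $n\ge M$ honest updates are within $(1+\sqrt q)r$ of this point, and so are the kept ones. They are therefore within $(1+2\sqrt q)r=Nr/(N-2f)$ of $\mu$. This is statement 2 with $b'=2f$.

**The filter for $b\ge2f$.** We use a rank-weighted variant of Huber's (1964) estimator. First let $M\ge2$. We may assume that the updates are distinct. Otherwise, perturb them and pass to the limit along a subsequence with a constant kept set.

For a point $y$, let $\tau>0$ be the $M$-th smallest distance from $y$ to an update, which is also the $b$-th largest. Put
$$z_k=\frac{x_k-y}{\max\{\|x_k-y\|,\tau\}}.$$
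Let $\Lambda(y)$ be the set of maximizers of $\sum_k\lambda_k\|x_k-y\|$ over $\lambda\in[0,1]^N$ with $\sum_k\lambda_k=b$. A maximizer has $\lambda_k=0$ at distances below $\tau$ and $\lambda_k=1$ at distances above $\tau$. For $\eta\ge0$, the correspondence
$$y\mapsto\Big\{y+\frac\tau{N+\eta b}\sum_k(1+\eta\lambda_k)z_k:\ \lambda\in\Lambda(y)\Big\}$$
has a closed graph and nonempty convex values, and it preserves the convex hull of the updates. Kakutani's theorem gives $y$ and $\lambda\in\Lambda(y)$ with
$$\sum_k(1+\eta\lambda_k)z_k=0.\tag{5}$$

For $M=1$, take $\eta=0$ and let $y$ be a geometric median. Its optimality condition is (5). Here $\tau$ may vanish, and $z_k$ is a suitable vector of the unit ball when $x_k=y$.

In both cases, keep the $M$ updates nearest to $y$. Translate so that $y=0$, and put $s=\|\mu\|$. Every kept update is within $\tau+s$ of $\mu$.

**Statement 1.** Take $\eta=0$, and let $\mathsf E$ denote the average over $\mathcal H$. Put $\chi=\|\mathsf Ez\|$, $W=\mathsf E\|z\|^2\le1$ and $P=\mathsf E(\|x\|-\tau)_+$. Equation (5) gives $\chi\le\varphi$. Since $x_k=(\tau+(\|x_k\|-\tau)_+)z_k$, we have $s\le\tau\chi+P$. By Cauchy–Schwarz,
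$$v\sqrt{W-\chi^2}\ge\mathsf E\langle x-\mu,z\rangle\ge\tau W+P-s\chi\ge\tau(W-\chi^2)+(1-\chi)(s-\tau\chi).\tag{6}$$

If $\tau=0$, then $b=N$, and (6) gives $s^2\le\frac{1+\chi}{1-\chi}v^2\le\frac N{N-2f}v^2$, as required.

If $\tau>0$, at least $b-f$ honest $z_k$ are unit vectors. Thus $W\ge(b-f)/n>\varphi^2$. We claim that
$$v\ge(\tau+s)\frac{\sqrt{W-\chi^2}}{1+\chi}.$$
For $s\ge\tau\chi$, this follows from (6) and $1-\chi\ge(W-\chi^2)/(1+\chi)$. For $s<\tau\chi$, it follows from $v^2\ge\tau^2W-s^2\ge\tau^2(W-\chi^2)$. Consequently,
$$(\tau+s)^2\le\frac{(1+\varphi)^2}{(b-f)/n-\varphi^2}\,v^2=\frac{N^2}{nb-Nf}\,v^2.$$

**Statement 2.** For $M=1$, this follows from statement 1 and $v\le r$. For $M\ge2$, put $Q=N/(N-2f)$, take $\eta=Qf/b$, and rescale so that $\tau=1$. Let $S=1+s$ and $\alpha=1-r^2/S^2$. We must show that $\alpha\le2fnb/(N^2(b-f))$, so we may assume $\alpha>0$.

Write $\mu=se$ with $\|e\|=1$, and define
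$$Y_k=1+\langle x_k,e\rangle,\qquad Z_k=1+\langle z_k,e\rangle\ge0,$$
$$\ell=\frac1n\sum_{k\in\mathcal H}\lambda_k\ge\frac{b-f}n,\qquad I=\frac1n\sum_{k\in\mathcal H}(1-\lambda_k)Z_k\ge0.$$
Let $\bar Y$ and $\bar Z$ be the $\lambda$-weighted averages over $\mathcal H$. We have $Y_k=Z_k$ whenever $\lambda_k<1$. Also, (5) gives $\sum_{k\in[N]}(1+\eta\lambda_k)Z_k=N+\eta b=nQ$, and the malicious terms are nonnegative. Hence
$$S=I+\ell\bar Y,\qquad I+(1+\eta)\ell\bar Z\le Q.\tag{7}$$
For honest $k$ with $\lambda_k>0$, put $R_k=\|x_k\|\ge1$. Then
$$\alpha S^2\le S^2-\|x_k-\mu\|^2=1-R_k^2+2(S-1)Y_k.\tag{8}$$
We claim that some $\omega>0$ satisfies
$$\alpha\le2\bar Z\,\omega(1-\omega),\qquad1/\omega\le I+\ell\bar Z.\tag{9}$$

If $\bar Y\le\bar Z$, take $\omega=1/S$. Averaging (8) gives the first inequality, and (7) gives the second.

If $\bar Y>\bar Z$, then $\bar Z>0$, because $Z_k=0$ implies $Y_k\le0$. Put $\nu=\bar Y/\bar Z>1$. For the same clients $k$,
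$$\begin{aligned}&R_k^2+2Y_k-1-4\nu Y_k+2\nu^2Z_k\\&\quad=\frac{Z_k}2(R_k+1-2\nu)^2+\Big(1-\frac{Z_k}2\Big)(R_k-1)(R_k-1+4\nu)\ge0.\end{aligned}$$
Indeed, both sides are affine in $\langle z_k,e\rangle$ and agree at $\pm1$. Combining this with (8) and averaging gives $\alpha S^2\le2\bar Z\nu(S-\nu)$. Thus $\omega=\nu/S$ satisfies (9), since $1/\omega=I/\nu+\ell\bar Z$.

As $\alpha>0$, we have $\omega<1$. By (7) and (9), $\eta\ell\bar Z\le Q-1/\omega$. Therefore
$$\alpha\le\frac2{\eta\ell}(Q\omega-1)(1-\omega)\le\frac{(Q-1)^2}{2\eta\ell Q}\le\frac{2fnb}{N^2(b-f)}.\qquad\square$$

### A.7 Proof of Theorem 4.3

In both constructions, $\theta_1=0$ and the malicious clients follow the protocol with their losses.

**Statement 1.** Let $\varphi=f/n$ and $R=\zeta/(1+\varphi)$. Let half of the vectors $x_j$ equal $R(1,\sqrt\varphi)$ and half equal $R(-1,\sqrt\varphi)$. Pick a client $k$ that the filter keeps on this input. By symmetry, assume that it is in the first half, and declare $f$ clients of that half malicious. Then $\mu=R(-\varphi,\sqrt\varphi)$, so
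$$r=\zeta,\qquad\langle x_k,\mu\rangle=0,\qquad\|\mu\|^2=\frac fN\zeta^2.$$
The losses $\mathcal L_j(\theta)=\langle x_j,\theta\rangle+\frac L2\langle\mu,\theta\rangle^2/\|\mu\|^2$ satisfy (A1) and (A2). Let the score always select $k$. By induction, the iterates stay on the line spanned by $x_k$. On this line, the updates and the kept set do not change, and the honest gradient is $\mu$.

**Statement 2.** For $K<K_{\rm un}(M)$, there are an input, an honest set and a kept client $k$ with $\|x_k-\mu\|^2>Kr^2$. Choose $\zeta>r$ close enough to $r$ that $\|x_k-\mu\|^2\ge K\zeta^2$. Use the losses $\frac L2\|\theta\|^2+\langle x_j-x_k,\theta\rangle$. At $\theta=0$, the updates are a translate of the input, so client $k$ is kept, and its update is zero. If the score selects $k$, the iterate never moves, and the honest gradient remains $\mu-x_k$. The mean-square case is identical.

The inequality $K_{\rm ms}\ge K_{\rm un}$ follows from $v\le r$. On the $N$ standard basis vectors, declaring a kept client malicious gives $K_{\rm un}\ge(n+1)/(n-1)>1$.

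The converse is (4), applied to $\theta_t$ and $\hat x_t$ in place of $\tilde\theta_t$ and $\tilde x_t$. $\square$
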